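# The Minimax Rate of Nuclear-Norm Stationarity under Entrywise Smoothness and Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Bai, Zhang, Bullins and Gleich (2026) analyze variance-adapted spectral descent when each entry of a matrix variable has its own smoothness constant $L_{ij}$ and noise level $\sigma_{ij}$. We determine the best rate that these assumptions allow. It is the value $R_T$ of an explicit concave program. Entrywise signal-to-noise step sizes bring the expected nuclear norm of the true gradient down to $3R_T$ with $T$ single samples, for every profile $(L,\sigma)$ and every $T$. No randomized algorithm does better than a constant multiple of $R_T$, unless one entry alone comes within a polylogarithmic factor of that value. The resulting sample complexity is never of larger order than that of Song et al. On an $n\times n$ example it improves their bound by a factor $n^3$ and the latest Muon bounds by a factor $n^2$.

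## 1 Introduction

Matrix optimizers use two ideas. Muon (Jordan et al., 2024) replaces a gradient by its matrix sign, and Adam-type methods give each coordinate its own step size. The DeVA framework of Song et al. (2026) combines them, and its main convergence result (their Theorem 4.15) concerns the update
$$X_{t+1}=X_t-\eta\,\Gamma_t\odot\operatorname{msign}(G_t),\qquad X_t\in\mathbb R^{n\times m}.\tag{1}$$

That theorem uses a batch size equal to the number of iterations. It bounds a $\Gamma_t$-weighted inner product and does not say how to choose $\Gamma_t$. For unit weights it gives $\mathbb E\|\nabla f\|_*\le\epsilon$ after $O(r\Delta\|\sigma\|_F^2\|L\|_{\ell_1}\epsilon^{-4})$ samples, where $r=\min(n,m)$ and $\Delta$ is the initial gap. Later analyses of Muon are sharper, but they also multiply one summary of the curvature by one summary of the noise (Table 1).

*How much can any form of variance adaptation gain from the full profile $(L,\sigma)$?*

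We show that the coefficient of $\Delta\epsilon^{-4}$ is
$$K(L,\sigma)=\max_{P\in\mathcal P}\Big(\sum_{ij}\big(L_{ij}\sigma_{ij}^2P_{ij}^2\big)^{1/3}\Big)^3,\tag{2}$$
where $\mathcal P$ is the set of nonnegative $n\times m$ matrices with all row and column sums at most one.

**Table 1.** Coefficient of $\Delta\epsilon^{-4}$ in the sample complexity. The last column is its worst-case order on the *cross profile*: $n=m$, $L_{ij}=1$, $\sigma_{ij}^2=n^3$ on the first row and column, and $\sigma_{ij}=1$ elsewhere. Here $L_*$ is operator-norm smoothness, $\Xi$ is the noise, and $\mathbb E\,\Xi\Xi^T\preceq\Sigma^2$. The quantities $\mu$ and $\Vert\cdot\Vert_{rc}$ are defined in Section 2.

| Result | Coefficient | Cross |
|---|---|---|
| Song et al. (2026), Corollary 4.16 | $r\Vert L\Vert_{\ell_1}\Vert\sigma\Vert_F^2$ | $n^7$ |
| SGD (Ghadimi and Lan, 2013), converted to nuclear norm | $r^2\max L_{ij}\,\Vert\sigma\Vert_F^2$ | $n^6$ |
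| Muon (Hübler et al., 2026; Zhang and Lin, 2026) | $rL_*\,\mathbb E\Vert\Xi\Vert_*^2$ | $n^6$ |
| Muon (Tao et al., 2026) | $L_*\Vert\Sigma\Vert_*^2$ | $n^6$ |
| Update (1) with unit weights, Proposition 4.5 | $\mu(L)\Vert\sigma\Vert_{rc}^2$ | $n^5$ |
| **Theorems 4.1 and 4.3** | $K(L,\sigma)$ | $n^4$ |

The paper makes three contributions.

*Upper bound:* Under the assumptions of Song et al., explicit weights attain the rate $R_T$ with batch size one, in the unweighted nuclear norm (Theorem 4.1).

*Optimality:* A matching lower bound holds for the given profile and dimensions against all randomized algorithms, provided that no single entry dominates (Theorem 4.3). This is the main technical result.

*Separation:* We find the worst-case complexity of (1) with unit weights for every profile. It can exceed the optimum by a factor $n$, so the gain from adaptation is not an artifact of the analysis (Proposition 4.5).

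**Organization.** Section 2 fixes the model, Section 3 constructs the weights, and Section 4 states the results. Appendix A discusses earlier work, Appendix B treats the cross profile, and Appendices C and D contain the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_*$ for the nuclear norm, and $\odot,\oslash$ for entrywise product and division. Square roots written $\sqrt u$ are entrywise. For a reduced singular value decomposition $G=USV^T$, $\operatorname{msign}(G)=UV^T$. The letters $c,C$ denote positive absolute constants whose values may change.

**Problem class.** Fix $L_{ij}>0$, $\sigma_{ij}\ge0$ and $\Delta>0$, and translate so that $X_1=0$. An *instance* is a differentiable $f$ with $f(0)-\inf f\le\Delta$ and an oracle satisfying Assumptions 4.13 and 4.10 of Song et al., which we recall.

**Assumption 2.1.** For all $X,Y$,
$$f(X+Y)\le f(X)+\langle\nabla f(X),Y\rangle+\tfrac12\sum_{ij}L_{ij}Y_{ij}^2.$$

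**Assumption 2.2.** A query at $X$ returns $G=\nabla f(X,\xi)$ for a fresh sample $\xi$, with $\mathbb EG=\nabla f(X)$ and $\operatorname{Var}(G_{ij})\le\sigma_{ij}^2$. The entries may be correlated.

An algorithm chooses queries $X_1,\dots,X_T$ and an output $X_{T+1}$, using earlier answers and its own randomness.

**Matrix geometry.** Define
$$\mu(A)=\max_{P\in\mathcal P}\langle A,P\rangle,\qquad\|A\|_{rc}=\max_{P\in\mathcal P}\sum_{ij}|A_{ij}|\sqrt{P_{ij}}.$$
The vertices of $\mathcal P$ are the partial permutation matrices, so $\mu(A)$ is the weight of a heaviest matching between rows and columns. The norm $\|\cdot\|_{rc}$ is the entrywise case of the row-plus-column norm in the noncommutative Khintchine inequality.

**Lemma 2.3.**

1. If $\|O\|_{\rm op}\le1$, then $O\odot O\in\mathcal P$. Moreover, $\|A\|_*\le\|A\|_{rc}\le\sqrt r\|A\|_F$.
2. The function $h(u)=\|\sqrt u\|_{rc}$ is concave and nondecreasing on nonnegative matrices.
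3. If $E$ has independent uniform $\pm1$ entries, then $\mathbb E\|E\odot A\|_*\ge c_0\|A\|_{rc}$ for an absolute constant $c_0>0$.

## 3 The Method

Let $u_{ij}$ stand for the squared size of a gradient entry. Its signal-to-noise factor is $u_{ij}/(u_{ij}+\sigma_{ij}^2)$, which we read as $1$ when $\sigma_{ij}=0$. Define the cost
$$\mathcal C_T(u)=\sum_{ij}\frac{u_{ij}}{L_{ij}}\Big(1+T\,\frac{u_{ij}}{u_{ij}+\sigma_{ij}^2}\Big).$$
Informally, this is the objective gap needed to keep the gradient at size $\sqrt u$ for $T$ queries.

**Definition 3.1.** Let $\mathcal U=\{u\ge0:\mathcal C_T(u)\le\Delta\}$, and set
$$R_T=\max_{u\in\mathcal U}\|\sqrt u\|_{rc},\qquad\rho_T=\max_{u\in\mathcal U}\max_{ij}\sqrt{u_{ij}}.$$

The set $\mathcal U$ is compact and convex. The number $\rho_T$ is the largest value of $R_T$ among the $1\times1$ profiles $(L_{ij},\sigma_{ij})$.

Let $u^*$ attain $R_T$. The method draws one sample $G_t$ per step and sets
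$$X_{t+1}=X_t-(p\oslash L)\odot G_t,\qquad p_{ij}=\frac{u^*_{ij}}{u^*_{ij}+\sigma_{ij}^2}.\tag{3}$$

The factor $p$ is the variance adaptation of Balles and Hennig (2018), evaluated at a least favorable gradient. Update (3) is a preconditioned gradient step, like those from which DeVA is derived, but it computes no matrix sign. The matrix geometry enters through $u^*$.

## 4 Analysis

### 4.1 Convergence result for the signal-to-noise update

**Theorem 4.1.** For every instance and every $T\ge1$, the iterates of (3) satisfy
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(X_t)\|_*^2\le9R_T^2.$$

*Proof sketch.* Optimality of $u^*$ yields a diagonal quadratic form that dominates the squared nuclear norm. The descent inequality for (3) controls this same form. Appendix D.1 gives the details.

**Corollary 4.2.** For every $T$,
$$R_T\le\Big(\frac{2\Delta\,\mu(L)}T\Big)^{1/2}+\Big(\frac{2\Delta\,K(L,\sigma)}T\Big)^{1/4}.\tag{4}$$
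If $T\ge\frac2\Delta\sum_{ij}\sigma_{ij}^2/L_{ij}$, then $R_T$ is at least a quarter of the right side. A uniformly chosen iterate of (3) has $\mathbb E\|\nabla f\|_*\le\epsilon$ after
$$O\big(1+\Delta\,\mu(L)\,\epsilon^{-2}+\Delta\,K(L,\sigma)\,\epsilon^{-4}\big)$$
samples. Furthermore,
$$K(L,\sigma)\le\mu(L)\|\sigma\|_{rc}^2\le r\|L\|_{\ell_1}\|\sigma\|_F^2.\tag{5}$$

### 4.2 Lower bound for all algorithms

**Theorem 4.3.** There are absolute constants $c,C>0$ with the following property. For all $n,m,L,\sigma,\Delta,T$ and every randomized algorithm, some instance satisfies
$$\mathbb E\min_{t\le T+1}\|\nabla f(X_t)\|_*\ \ge\ cR_T-C\rho_T\log^8(2T).$$
The function can be taken $C^\infty$, with the two-sided bound $|\nabla^2f(X)[Y,Y]|\le\sum_{ij}L_{ij}Y_{ij}^2$.

*Proof sketch.*

1. **A small hard function.** We build a stochastic zero-chain that reuses its coordinates, so that its dimension is $O(\log^2(2T))$ (Appendix D.3).
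2. **Embedding.** We group the entries by the size of $p_{ij}$ and spread one hard function over each group, with amplitudes $\sqrt{u^*_{ij}}$.
3. **Preventing cancellation.** We choose one sign pattern for which every gradient of the embedded function has nuclear norm comparable to its $rc$-norm, up to a small error (Appendix D.4).

**Corollary 4.4.** There is an absolute constant $C_1$ such that, whenever $R_T\ge C_1\rho_T\log^8(2T)$,
$$cR_T\le\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(X_{T+1})\|_*\le3R_T.$$

This follows at once from Theorems 4.1 and 4.3. To illustrate the condition, suppose that the profile is constant on blocks of size at least $s\times s$. Take a block containing an entry that attains $\rho_T$, and put $\rho_T^2/s$ on $s$ of its diagonal entries. This $u$ is feasible, so $R_T\ge\sqrt s\,\rho_T$. Blocks of size polylogarithmic in $T$ therefore suffice, however much $L$ and $\sigma$ vary between blocks.

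### 4.3 Convergence result for the matrix-sign update

**Proposition 4.5.** Run (1) for $N$ iterations with batch size $B$.

(a) If $\Gamma_t$ is positive, bounded and determined before batch $t$ is drawn, then
$$\frac1N\sum_{t=1}^N\mathbb E\langle G_t,\Gamma_t\odot\operatorname{msign}G_t\rangle\le\frac\Delta{\eta N}+\frac1N\sum_{t=1}^N\mathbb E\Big[\frac{\|\Gamma_t\odot\sigma\|_{rc}}{\sqrt B}+\frac\eta2\,\mu(L\odot\Gamma_t\odot\Gamma_t)\Big].$$

(b) Let all weights equal one, let $\sigma\ne0$, and let $\epsilon$ be small enough in terms of $(L,\sigma,\Delta)$. The least $NB$ for which some $\eta>0$ guarantees $\mathbb E\min_{t\le N}\|\nabla f(X_t)\|_*\le\epsilon$ on all instances is $\Theta(\Delta\,\mu(L)\|\sigma\|_{rc}^2\,\epsilon^{-4})$.

With $B=N$ and $\eta=N^{-1/2}$, part (a) sharpens both profile-dependent terms in Theorem 4.15 of Song et al. It replaces $\sqrt r\|\cdot\|_F$ by $\|\cdot\|_{rc}$, and a sum over all entries by a heaviest matching. By part (b), the unweighted update loses a factor of order $\mu(L)\|\sigma\|_{rc}^2/K$ against Corollary 4.2. This factor is one for constant profiles and of order $n$ for the cross profile.

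**Remark 4.6 (Scope).** The weights in (3) require $L,\sigma,\Delta$ and $T$, and we do not analyze the moving-average weights of practical DeVA. Proposition 4.5(b) concerns the update without momentum. Theorem 4.3 does not grant exact function values, and it leaves the minimax rate open when the condition of Corollary 4.4 fails. Some such condition is needed for Lipschitz gradients: in one dimension without noise, $O(1/\epsilon)$ randomized queries suffice (Chewi et al., 2023).

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. arXiv:1912.02365.
- L. Balles, P. Hennig (2018). Dissecting Adam. ICML.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford (2020). Lower bounds for finding stationary points I. arXiv:1710.11606.
- C. Cheng, D. Levy, J. Duchi. Geometry, computation, and optimality in stochastic optimization. arXiv:1909.10455.
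- S. Chewi, S. Bubeck, A. Salim (2023). On the complexity of finding stationary points of smooth functions in one dimension. ALT.
- D. Donoho, R. Liu, B. MacGibbon (1990). Minimax risk over hyperrectangles, and implications. Ann. Statist. 18.
- S. Ghadimi, G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. SIAM J. Optim. 23.
- F. Hübler, T. Pethick, S. Sra (2026). Free heavy-tailed lunch for Muon. arXiv:2606.14560.
- R. Jiang, D. Maladkar, A. Mokhtari (2024). Provable complexity improvement of AdaGrad over SGD. arXiv:2406.04592.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks.
- S. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. ICML.
- F. Lust-Piquard, G. Pisier (1991). Non commutative Khintchine and Paley inequalities. Ark. Mat. 29.
- Z. Song, C. S. Bai, Z. Zhang, B. Bullins, D. Gleich (2026). Decoupling variance and scale-invariant updates in adaptive gradient descent for unified vector and matrix optimization. arXiv:2602.06880.
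- M. Talagrand (1995). Concentration of measure and isoperimetric inequalities in product spaces. Publ. Math. IHÉS 81.
- H. Tao, D. Yu, D. Zou, L. Zhang (2026). When and why Muon wins. arXiv:2611.41906.
- J. Zhang, T. Lin (2026). Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.
- *Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

# Appendix

## A Related Work

**Spectral descent.** Hübler et al. (2026) and Zhang and Lin (2026) prove that Muon is optimal under operator-norm smoothness and a scalar nuclear-norm noise bound. Their $\epsilon^{-4}$ lower bounds use dimension polynomial in $1/\epsilon$. Tao et al. (2026) give matching upper and lower bounds for Muon itself under a one-sided covariance bound. These classes do not record which entries carry the curvature and which carry the noise, so their lower bounds do not conflict with Table 1.

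**Coordinatewise methods.** The closest precursor of (2) is due to Jiang et al. (2024). For vectors and the $\ell_1$-norm, they prove an AdaGrad upper bound involving $\|L\|_1\|\sigma\|_1^2$ and an AdaGrad-specific lower bound involving $(\sum_i(L_i\sigma_i^2)^{1/3})^3$. Cheng, Levy and Duchi study when diagonal scaling is minimax optimal for convex problems. Our supporting-hyperplane step follows the hardest-rectangle idea of Donoho et al. (1990).

**Hard instances.** We use the zero-chain method of Carmon et al. (2020) and the Bernoulli masking of Arjevani et al. (2023). Encoding hidden signs through $\tanh$, with a $\log\cosh$ penalty, appears in Zhang and Lin (2026), who credit it to Jin (2026). For lower bounds in fixed dimension, see arXiv:2612.42959. Our embedding needs coordinatewise control of both gradient and noise, so we construct the function in full. The failure of sign methods under skewed noise, used in Proposition 4.5(b), is well known (Karimireddy et al., 2019).

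## B Cross Profile Example

Here $\mu(L)=n$, $\|L\|_{\ell_1}=n^2$ and $n^4\le\|\sigma\|_F^2\le3n^4$.

Along any row or column of $P\in\mathcal P$ we have $\sum P_{ij}^{1/2}\le n^{1/2}$ and $\sum P_{ij}^{2/3}\le n^{1/3}$, with equality for $P_{ij}=1/n$. Treating the first row, the first column and the rest separately gives
$$n^2\le\|\sigma\|_{rc}\le3n^2,\qquad n^4\le K\le27n^4.$$

For the Muon rows of Table 1, take a quadratic with identity Hessian and independent noise entries $\pm\sigma_{ij}$. Then $L_*=n$ and $\|\Xi\|_*\asymp n^2$. Also $\|\Sigma\|_*\ge\sum_i\|\sigma_{i,\cdot}\|_2\asymp n^{5/2}$, and transposing does not help.

For $T\ge6n^4/\Delta$, applying Corollary 4.2 to the whole profile and to single entries gives $R_T\ge cn^{1/4}\rho_T$. Hence Corollary 4.4 applies to these $T$ as long as $\log^8(2T)\le cn^{1/4}$.

## C Proofs for Section 2

**Proof of Lemma 2.3.** (1) The rows and columns of a contraction have Euclidean norm at most one. Taking $O=\operatorname{msign}A$ gives $\|A\|_*=\langle A,O\rangle\le\|A\|_{rc}$. The other inequality is Cauchy–Schwarz with $\sum P_{ij}\le r$.

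(2) The function $\sum\sqrt{u_{ij}P_{ij}}$ is jointly concave in $(u,P)$, and maximizing over the convex set $\mathcal P$ preserves concavity. Monotonicity is clear.

(3) The inequality of Lust-Piquard and Pisier (1991) states that, for matrices $A_k$ and independent uniform signs $\varepsilon_k$,
$$\mathbb E\Big\|\sum_k\varepsilon_kA_k\Big\|_*\ge c_0\inf_{A_k=B_k+C_k}\Big\{\operatorname{Tr}\Big(\sum_kB_kB_k^T\Big)^{1/2}+\operatorname{Tr}\Big(\sum_kC_k^TC_k\Big)^{1/2}\Big\}.$$
The two traces are the nuclear norms of the block row of the $B_k$ and the block column of the $C_k$.

For $k=(i,j)$, let $A_k=A_{ij}e_ie_j^T$ and $D_k=\operatorname{sign}(A_{ij})\sqrt{P_{ij}}\,e_ie_j^T$, where $P\in\mathcal P$. Both $\sum D_kD_k^T$ and $\sum D_k^TD_k$ are at most the identity. By duality, the two traces therefore sum to at least $\sum_k\langle B_k+C_k,D_k\rangle=\sum|A_{ij}|\sqrt{P_{ij}}$. ∎

## D Proofs for Section 4

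### D.1 Proof of Theorem 4.1

Since $h(\lambda u)=\sqrt\lambda\,h(u)$ and $R_T>0$, we have $\mathcal C_T(u^*)=\Delta$. The gradient $\kappa=\nabla\mathcal C_T(u^*)$ has entries
$$\kappa_{ij}=\frac{1+T(2p_{ij}-p_{ij}^2)}{L_{ij}}.$$
As $2p-p^2\ge p$, it follows that $\langle\kappa,u^*\rangle\ge\Delta$.

Let $u\ge0$ satisfy $\langle\kappa,u\rangle<\langle\kappa,u^*\rangle$. Then $u^*+\theta(u-u^*)$ is feasible for small $\theta>0$. Concavity gives $R_T\ge(1-\theta)R_T+\theta h(u)$, so $h(u)\le R_T$. By homogeneity, $h(u)^2\le R_T^2\langle\kappa,u\rangle/\Delta$ for all $u\ge0$. Hence every matrix $A$ satisfies
$$\|A\|_*^2\le\frac{R_T^2}\Delta\sum_{ij}\frac{1+2Tp_{ij}}{L_{ij}}A_{ij}^2.\tag{6}$$

Write $A_t=\nabla f(X_t)$. Assumptions 2.1 and 2.2 and $0\le p_{ij}\le1$ give
$$\mathbb Ef(X_{t+1})\le\mathbb Ef(X_t)-\frac12\mathbb E\sum_{ij}\frac{p_{ij}A_{t,ij}^2}{L_{ij}}+\frac12\sum_{ij}\frac{p_{ij}^2\sigma_{ij}^2}{L_{ij}}.$$
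Because $p_{ij}\sigma_{ij}^2\le u^*_{ij}$, the last term is at most $\Delta/(2T)$. Summing yields
$$\sum_{t=1}^T\mathbb E\sum_{ij}\frac{p_{ij}A_{t,ij}^2}{L_{ij}}\le3\Delta,\qquad\mathbb Ef(X_t)-\inf f\le\tfrac32\Delta\quad(t\le T).$$

Assumption 2.1 with $Y=-A_t\oslash L$ gives $\sum_{ij}A_{t,ij}^2/L_{ij}\le2(f(X_t)-\inf f)$, whose mean is at most $3\Delta$. Averaging (6) over $t$ now gives the bound $(R_T^2/\Delta)(3\Delta+6\Delta)=9R_T^2$. ∎

### D.2 Proof of Corollary 4.2

Put $w_{ij}=L_{ij}\sigma_{ij}^2$, and let $u\in\mathcal U$ and $P\in\mathcal P$. Over the entries with $u_{ij}\ge\sigma_{ij}^2$, we have $\sum u/L\le2\Delta/T$. By Cauchy–Schwarz they contribute at most $(2\Delta\mu(L)/T)^{1/2}$ to $\sum\sqrt{uP}$. Over the other entries, $\sum u^2/w\le2\Delta/T$, and Hölder's inequality gives
$$\sum\sqrt{uP}\le\Big(\sum u^2/w\Big)^{1/4}\Big(\sum w^{1/3}P^{2/3}\Big)^{3/4}\le(2\Delta K/T)^{1/4}.$$
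This proves (4) and, with Theorem 4.1, the sample bound.

For the reverse inequality, let $P$ attain $\mu(L)$ and take $u_{ij}=\Delta L_{ij}^2P_{ij}/(2T\mu(L))$. This point is feasible, so $R_T\ge(\Delta\mu(L)/(2T))^{1/2}$.

If $K>0$, let $P$ attain $K$ and take $u\propto w^{2/3}P^{1/3}$, scaled so that $\sum_{w>0}u^2/w=\Delta/(2T)$. Under the condition on $T$,
$$\mathcal C_T(u)\le\Big(\frac\Delta{2T}\sum\frac{\sigma^2}L\Big)^{1/2}+\frac\Delta2\le\Delta.$$
Hölder's inequality is an equality for this $u$, so $R_T\ge(\Delta K/(2T))^{1/4}$. The right side of (4) is therefore at most $(2+\sqrt2)R_T$.

Finally, $\sum(LP)^{1/3}(\sigma\sqrt P)^{2/3}\le(\sum LP)^{1/3}(\sum\sigma\sqrt P)^{2/3}$. With Lemma 2.3(1), this proves (5). ∎

### D.3 A hard function in polylogarithmic dimension

**Lemma D.1.** Let $T\ge1$ and $q\in[1/T,1]$. There are a dimension $d\le C\log^2(2T)$, deterministic weights $\pi_1,\dots,\pi_d>0$ summing to one, and a random pair of $C^\infty$ functions $F,V$ on $\mathbb R^d$ with the following properties. Write $\|y\|_\pi^2=\sum_\gamma\pi_\gamma y_\gamma^2$.

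(a) $F(0)-\inf F\le CqT$.

(b) $|\nabla^2F(z)[y,y]|\le C\|y\|_\pi^2$ for all $z,y$.

(c) $|\partial_\gamma F|\le C\pi_\gamma\log^2(2T)$ and $|\partial_\gamma V|\le C\pi_\gamma$ everywhere.

(d) Let a randomized algorithm receive $T$ gradients of $F+(\xi_t/q-1)V$, where the $\xi_t$ are independent Bernoulli$(q)$ variables. With probability at least $1/2$, all its queries and its output satisfy $\sum_\gamma|\partial_\gamma F|\ge1/7$.

**Proof.** *Coordinates.* Let $H$ be the least integer with $2^H\ge4qT$, so that $4\le2^H<8qT$. Let $k=\lceil128\log(200T^2)\rceil$.

There is one *exit group* of $k$ coordinates for each height $s=0,\dots,H$, and one *switch group* of $k$ coordinates for each $s=1,\dots,H$. Thus $d=(2H+1)k$. A coordinate of height $s$ has weight $\pi_\gamma=\omega_s/k$, where
$$\omega_s=\frac1Z\Big(2^{-s/4}+\frac1{H+1}\Big),\qquad W_s=2^s\omega_s,$$
and $Z\le15$ normalizes the total weight to one. We will use
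$$\omega_s\ge c2^{-s/4},\qquad\omega_s\ge\frac c{H+1},\qquad W_s\omega_s\ge c,\qquad\sum_s\omega_s\le1.\tag{7}$$

Take a complete binary tree of height $H$, with leaves at height zero, and call the children of a node $v$ by $v0$ and $v1$. Every node has an exit variable $b_v$, and every internal node also has a switch variable $a_v$. Each variable $x$ has an independent uniform *key* $\theta^x\in\{\pm1\}^k$. If $z_1,\dots,z_k$ is the group of its type and height $s$, its value is
$$x(z)=\frac1k\sum_{i=1}^k\theta_i^x\tanh(z_i/W_s)\in(-1,1).$$
All variables of the same type and height thus share $k$ coordinates.

*The functions.* Fix a nondecreasing $C^\infty$ function $\psi$ equal to $0$ on $(-\infty,1/8]$ and to $1$ on $[1/4,\infty)$. Put
$$\chi(x)=\psi(x/2),\qquad Q(y,x)=(1+x)\big[1-(1-\psi(y))(1-\psi(x))\big].$$
On $[-1,1]^2$, the function $Q$ takes values in $[0,2]$ and is nondecreasing in each argument. It vanishes if $\max(x,y)\le1/8$. If $\max(x,y)\ge1/4$, then $Q=1+x$ and $\partial_xQ=1$.

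Let $N_0=2W_0$ and $N_s=2N_{s-1}+4W_s$. By (7), $N_s\le2^{s+2}$. For a leaf, set $\Phi_v=W_0(1+b_v)$. For a node of height $s\ge1$, set
$$\Phi_v=(1-\chi(a_v))\Phi_{v0}+\chi(a_v)\big[N_{s-1}+\Phi_{v1}+W_sQ(b_{v1},b_v)\big]+W_sQ(b_{v0},a_v).\tag{8}$$
By induction, $0\le\Phi_v\le N_s$. The switch replaces the left subtree by its maximal gain, which frees the lower coordinates for the right subtree.

Let $\Phi$ be the function at the root. Let $w_v$ be the product, over the strict ancestors $v'$ of $v$, of $1-\chi(a_{v'})$ when the path to $v$ goes left and $\chi(a_{v'})$ when it goes right. At each height the $w_v$ sum to one. With $s(\gamma)$ the height of coordinate $\gamma$, define
$$F=-4\Phi+\sum_\gamma\frac{W_{s(\gamma)}}k\log\cosh\frac{z_\gamma}{W_{s(\gamma)}},\qquad V=-4W_0\sum_{\text{leaves }v}w_v\,b_v\,(1-\psi(b_v)).$$
For coordinate $i$ of a group of height $s$, with $\tau_i=\tanh(z_i/W_s)$,
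$$k\,\partial_iF=\tau_i-\frac4{W_s}(1-\tau_i^2)\sum_{x\text{ in the group}}\theta_i^x\,\partial_x\Phi.\tag{9}$$
Here $\partial_x\Phi$ treats the tree variables as independent arguments.

*Proof of (a).* We have $F(0)\le0$ and $F\ge-4N_H\ge-128qT$.

*Proof of (b).* Measure derivatives with respect to $\|\cdot\|_\pi$. A variable of height $s$ has first derivative at most $(W_s\sqrt{\omega_s})^{-1}\le C2^{-5s/8}$, and second derivative at most $(W_s^2\omega_s)^{-1}\le C2^{-5s/4}$.

Formula (8) is a convex combination of $\Phi_{v0}$ and $\Phi_{v1}$, both of size $O(2^s)$, plus a function of four variables of heights $s$ and $s-1$. The first and second partial derivatives of that function are $O(2^s)$. Let $g_s$ and $g_s'$ be the suprema of the norms of the first and second derivatives of the $\Phi_v$ at height $s$. Then $g_0,g_0'\le C$, and the product rule gives
$$g_s\le g_{s-1}+C2^{3s/8},\qquad g_s'\le g_{s-1}'+C2^{-5s/8}g_{s-1}+C2^{-s/4}.$$
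So $g_s\le C2^{3s/8}$, and then $g'_s\le C$. The $\log\cosh$ term has Hessian at most $\max_s(W_s\omega_s)^{-1}\le C$.

*Proof of (c).* At height $s$ we have $|\partial_{a_v}\Phi|\le C2^sw_v$ and $|\partial_{b_v}\Phi|\le C2^s(w_v+w_{\text{parent}(v)})$, with no parent term at the root. The sum in (9) is therefore $O(2^s)$, and
$$|\partial_\gamma F|/\pi_\gamma\le C\omega_s^{-2}\le C(H+1)^2.$$

For a coordinate of height zero, $|\partial_\gamma V|\le C/k\le C\pi_\gamma$. For a switch coordinate of height $s$,
$$|\partial_\gamma V|\le C\sum_{\text{leaves}}|\partial_\gamma w_v|\le\frac C{kW_s}\le C\pi_\gamma$$
by (7). The function $V$ does not depend on the remaining coordinates.

*Proof of (d), step 1: the gradient is large when $b_{\rm root}<1/4$.* We walk down from the root, keeping the following invariant at the current node $v$.

> We have $b_v<1/4$. Near the current values of the variables, $\Phi-\Phi_v$ depends only on $b_v$ and on variables of greater height, and it is nondecreasing in $b_v$.

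If $v$ is a leaf, stop and select $x=b_v$. Otherwise let $s$ be its height. Exactly one of four cases holds.

- If $a_v<1/4$ and $b_{v0}<1/4$, then locally $\Phi_v=\Phi_{v0}+W_sQ(b_{v0},a_v)$. Move to $v0$.
- If $a_v>1/2$ and $b_{v1}<1/4$, then locally $\Phi_v=\Phi_{v1}+N_{s-1}+W_sQ(b_{v1},b_v)+W_s(1+a_v)$. Move to $v1$.
- If $a_v>1/2$ and $b_{v1}\ge1/4$, then $\partial_{b_v}\Phi_v=W_s$. Stop and select $x=b_v$.
- If $a_v\le1/2$ and $\max(a_v,b_{v0})\ge1/4$, then $\partial_{a_v}\Phi_v\ge W_s$, because $\Phi_{v0}\le N_{s-1}$. Stop and select $x=a_v$.

Both moves preserve the invariant. When the walk stops at height $s$, the selected variable satisfies $x\le1/2$ and $\partial_x\Phi\ge W_s$. By the invariant, it is the only variable of its group with a nonzero partial derivative.

Put $t_i=\theta_i^x\tau_i$. By (9), $-k\theta_i^x\partial_iF\ge4(1-t_i^2)-t_i$, which is at least $1$ for $t_i\in[-1,3/4]$. The $t_i$ have mean $x\le1/2$, so at least $k/7$ of them lie in this interval. Hence $\sum_\gamma|\partial_\gamma F|\ge1/7$.

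*Step 2: the chain property.* List the variables of the subtree at $v$ recursively: first those of $v0$, then $a_v$, then those of $v1$, and finally $b_v$. This gives a list $x_1,\dots,x_M$ with $M\le3\cdot2^H\le24T$ and $x_M=b_{\rm root}$. Fix $j$ and consider the box
$$\mathcal B_j=\{x_l<1/8\text{ for all }l>j\}.$$

On this box, neither $\Phi$ nor $V$ depends on any $x_l$ with $l\ge j+2$. Indeed, $x_l$ and its predecessor are both below $1/8$, and there are three cases.

- If $x_l=a_v$, its predecessor is $b_{v0}$. Then $\chi(a_v)=Q(b_{v0},a_v)=0$.
- If $x_l=b_v$ with $v$ internal, its predecessor is $b_{v1}$. Then $\psi(b_v)=Q(b_{v1},b_v)=0$.
- If $x_l=b_v$ with $v$ a leaf, its predecessor is $a_{v'}$ for a node $v'$ whose right subtree contains $v$. Then $\psi(b_v)=w_v=0$.

Suppose in addition that $x_{j+1}=b_v$ belongs to a leaf. On $\mathcal B_j$, both $-4\Phi$ and $V$ depend on it only through the term $-4W_0w_vb_v$. So $-4\Phi-V$, the key-dependent part of the sampled function when $\xi=0$, does not depend on $x_{j+1}$ either.

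*Step 3: keys are found slowly.* Condition on the algorithm's seed and on all $\xi_t$. Put $J_0=0$. Let $J_t=J_{t-1}$ if $J_{t-1}=M$, or if $x_{J_{t-1}+1}$ belongs to a leaf and $\xi_t=0$. Otherwise let $J_t=J_{t-1}+1$.

Consider a simulated run in which answer $t$ is computed with all keys of index above $J_t$ replaced by zero. Its $t$-th point is independent of the keys of index above $J_{t-1}$. By Hoeffding's inequality, each corresponding variable is at least $1/8$ at that point with probability at most $e^{-k/128}$. A union bound shows that the $t$-th point lies in $\mathcal B_{J_{t-1}}$ for every $t\le T+1$, except with probability at most $(T+1)Me^{-k/128}\le1/4$. On this event, step 2 and induction on $t$ show that the real and simulated runs coincide.

Reaching $J_T=M$ requires $\sum_t\xi_t\ge2^H$, which has probability at most $1/4$ by Markov's inequality. So with probability at least $1/2$, all $T+1$ points have $b_{\rm root}<1/8$, and step 1 applies. ∎

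### D.4 Proof of Theorem 4.3

Write $R=R_T$, $\rho=\rho_T$ and $u=u^*$. Choose $P\in\mathcal P$ with $\sum\sqrt{u_{ij}P_{ij}}=R$.

*Step 1: levels.* For each entry with $u_{ij}>0$, round $\max(p_{ij},1/T)$ up to a power $q_\ell=2^{-\ell}$. Let $I_\ell$ be the set of entries rounded to $q_\ell$. There are at most $1+\log_2T$ nonempty levels, and we keep only those. Put
$$A_\ell=\sum_{I_\ell}\frac{u_{ij}}{L_{ij}},\qquad S_\ell=\sum_{I_\ell}\sqrt{u_{ij}P_{ij}}.$$
Since $q_\ell T\le2(1+Tp_{ij})$ on $I_\ell$,
$$\sum_\ell S_\ell=R,\qquad\sum_\ell A_\ell q_\ell T\le2\Delta.\tag{10}$$

Apply Lemma D.1 independently for each $q_\ell$, obtaining $F_\ell,V_\ell,d_\ell$ and weights $\pi_{\ell\gamma}$. The total dimension is $D=\sum d_\ell\le C\log^3(2T)$. Fix $\beta$ with $2\le\beta\le C\log^2(2T)$ that bounds every $|\partial_\gamma F_\ell|/\pi_{\ell\gamma}$.

*Step 2: cells.* Fix $\ell$ and consider nonnegative numbers $\lambda_{e\gamma}$, for $e\in I_\ell$ and $\gamma\le d_\ell$, such that
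$$\sum_\gamma\lambda_{e\gamma}=1,\qquad\sum_e\lambda_{e\gamma}\frac{u_e}{L_e}=\pi_{\ell\gamma}A_\ell,\qquad\sum_e\lambda_{e\gamma}\sqrt{u_eP_e}=\pi_{\ell\gamma}S_\ell.$$
This polytope contains $\lambda_{e\gamma}=\pi_{\ell\gamma}$. A vertex has at most $|I_\ell|+2d_\ell$ nonzero coordinates, so it splits at most $2d_\ell$ entries between different $\gamma$.

Discard the split entries, each of which has $\sqrt{u_eP_e}\le\rho$. The others form disjoint cells $I_{\ell\gamma}$ with
$$\sum_{I_{\ell\gamma}}\frac{u_e}{L_e}\le\pi_{\ell\gamma}A_\ell,\qquad\sum_{I_{\ell\gamma}}\sqrt{u_eP_e}=\pi_{\ell\gamma}S_\ell-\delta_{\ell\gamma},\tag{11}$$
where $\delta_{\ell\gamma}\ge0$ and $\sum_{\ell,\gamma}\delta_{\ell\gamma}\le2D\rho$.

*Step 3: one sign pattern for all gradients.* For a matrix $E$ and $y\in\mathbb R^D$, let $Z_E(y)$ have entries $E_{ij}\sqrt{u_{ij}}\,y_{\ell\gamma}$ on $I_{\ell\gamma}$, and zeros outside the cells. Let $y\in[-\beta,\beta]^D$. For uniform random signs $E$, Lemma 2.3(3) and (11) give
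$$\mathbb E\|Z_E(y)\|_*\ge c_0\sum_\ell S_\ell\sum_\gamma\pi_{\ell\gamma}|y_{\ell\gamma}|-2c_0\beta D\rho.$$

Every contraction $O$ satisfies $\sum u_{ij}O_{ij}^2\le\rho\sum\sqrt{u_{ij}}\,|O_{ij}|\le\rho R$. By duality and Cauchy–Schwarz, the convex function $E\mapsto\|Z_E(y)\|_*$ is therefore $\beta\sqrt{\rho R}$-Lipschitz in the Frobenius norm. For a sign matrix $E$, Lemma 2.3(1) also gives
$$\|Z_E(y)-Z_E(y')\|_*\le R\|y-y'\|_\infty.\tag{12}$$

We use the convex concentration inequality of Talagrand (1995): a convex $\lambda$-Lipschitz function of independent uniform signs deviates from its mean by $t$ or more with probability at most $Ce^{-ct^2/\lambda^2}$.

Let $\delta=c_0/100$, and take a $\delta$-net of $[-\beta,\beta]^D$ in the maximum norm with at most $(C\beta)^D$ points. By a union bound, there is a sign matrix $E$ whose deviation at every net point is at most
$$C\beta\sqrt{\rho RD\log\beta}\le\delta R+C\beta^2D\rho\log\beta.$$
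Fix this $E$. By (12), passing from the net to the cube costs at most $2\delta R$. Hence, for all $y\in[-\beta,\beta]^D$,
$$\|Z_E(y)\|_*\ge c_0\sum_\ell S_\ell\sum_\gamma\pi_{\ell\gamma}|y_{\ell\gamma}|-3\delta R-C\rho\log^8(2T).\tag{13}$$
The cells and $E$ do not depend on the keys.

*Step 4: the instance.* For a small absolute constant $\alpha>0$, define
$$z^\ell_\gamma(X)=\frac1{\pi_{\ell\gamma}A_\ell}\sum_{I_{\ell\gamma}}E_{ij}\sqrt{u_{ij}}\,X_{ij},\qquad f(X,\xi)=\alpha\sum_\ell A_\ell\Big[F_\ell+\Big(\frac{\xi_\ell}{q_\ell}-1\Big)V_\ell\Big]\big(z^\ell(X)\big),$$
where the $\xi_\ell$ are independent Bernoulli$(q_\ell)$ variables. The mean is $f=\alpha\sum_\ell A_\ell F_\ell\circ z^\ell$, and
$$\nabla f(X)=\alpha Z_E(y),\qquad y_{\ell\gamma}=\frac{\partial_\gamma F_\ell(z^\ell(X))}{\pi_{\ell\gamma}}\in[-\beta,\beta].\tag{14}$$

We check the three requirements on an instance.

- *Gap.* By Lemma D.1(a) and (10), $f(0)-\inf f\le C\alpha\Delta$.
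- *Smoothness.* Cauchy–Schwarz and (11) give $A_\ell\pi_{\ell\gamma}z_\gamma^\ell(Y)^2\le\sum_{I_{\ell\gamma}}L_{ij}Y_{ij}^2$. By Lemma D.1(b), $|\nabla^2f[Y,Y]|\le C\alpha\sum L_{ij}Y_{ij}^2$.
- *Noise.* The oracle is unbiased, and entries outside the cells have no noise. By Lemma D.1(c) and $q_\ell\ge p_{ij}$, an entry in a cell has variance at most
$$C\alpha^2u_{ij}\frac{1-q_\ell}{q_\ell}\le C\alpha^2u_{ij}\frac{1-p_{ij}}{p_{ij}}=C\alpha^2\sigma_{ij}^2.$$

For $\alpha$ small enough, every choice of keys therefore gives an instance.

*Step 5: conclusion.* Fix $\ell$. The given algorithm, together with the keys and samples of the other levels, is a randomized algorithm for $(F_\ell,V_\ell)$ with points $z^\ell(X_t)$. By Lemma D.1(d), there is an event $\mathcal E_\ell$ of probability at least $1/2$ on which $\sum_\gamma|\partial_\gamma F_\ell|\ge1/7$ at all these points. By (13) and (14),
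$$\min_{t\le T+1}\|\nabla f(X_t)\|_*\ge\alpha\Big(\frac{c_0}7\sum_\ell S_\ell\mathbf 1_{\mathcal E_\ell}-\frac{3c_0}{100}R-C\rho\log^8(2T)\Big).$$
By (10), the expectation is at least $\alpha c_0R/25-C\rho\log^8(2T)$. Some fixed choice of keys attains at least this average. ∎

### D.5 Proof of Proposition 4.5

*Part (a).* Put $O_t=\operatorname{msign}G_t$ and $\Xi_t=G_t-\nabla f(X_t)$. Since $O_t\odot O_t\in\mathcal P$, Assumption 2.1 gives
$$f(X_{t+1})\le f(X_t)-\eta\langle G_t,\Gamma_t\odot O_t\rangle+\eta\|\Gamma_t\odot\Xi_t\|_{rc}+\tfrac{\eta^2}2\mu(L\odot\Gamma_t\odot\Gamma_t).$$
By Lemma 2.3(2) and Jensen's inequality, the conditional mean of $\|\Gamma_t\odot\Xi_t\|_{rc}$ is at most $\|\Gamma_t\odot\sigma\|_{rc}/\sqrt B$. Take expectations and sum over $t$.

*Part (b), upper bound.* Write $\mu=\mu(L)$. With unit weights, the summand on the left of (a) is $\mathbb E\|G_t\|_*\ge\mathbb E\|\nabla f(X_t)\|_*$. Take $B=\lceil4\|\sigma\|_{rc}^2/\epsilon^2\rceil$, $\eta=\epsilon/(2\mu)$ and $N=\lceil8\Delta\mu/\epsilon^2\rceil$.

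*Part (b), lower bound.* We use functions $f(X)=\varphi(\langle U,X\rangle)$ with samples $\zeta f$, where $\mathbb E\zeta=1$. Assumption 2.1 holds if $\varphi'$ is $(1/S_U)$-Lipschitz, where $S_U=\sum U_{ij}^2/L_{ij}$. A nonzero step changes $x_t=\langle U,X_t\rangle$ by $\pm\eta\|U\|_*$, and $\|\nabla f(X_t)\|_*=|\varphi'(x_t)|\,\|U\|_*$.

We first bound $B$. By Lemma 2.3(3), there is a signing $U$ of $\sigma$ with $\|U\|_*\ge c_0\|\sigma\|_{rc}$. Put $\theta=2\epsilon/\|U\|_*$. Let $\varphi'$ equal $-\theta$ on $(-\infty,0]$, rise to zero with slope $1/S_U$, and then stay zero. The gap $\theta^2S_U/2$ is at most $\Delta$ for small $\epsilon$.

Suppose that $16B\theta^2\le1$. Let $\zeta=8B-1$ with probability $1/(4B)$, and $\zeta=-1$ otherwise. Its mean is one and its variance is at most $16B$, so Assumption 2.2 holds. With probability at least $3/4$, a whole batch has $\zeta=-1$, and a point $x_t\le0$ then moves left. By the gambler's ruin formula, $x_t\le0$ for all $t$ with probability at least $2/3$. The expected minimum gradient norm is then at least $4\epsilon/3$, so the guarantee fails. It therefore requires
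$$B>\frac{c_0^2\|\sigma\|_{rc}^2}{64\epsilon^2}.$$

We next bound $N$. Take $\zeta=1$ and let $U$ be the restriction of $L$ to a heaviest matching, so that $\|U\|_*=S_U=\mu$. Let $\varphi'(x)$ be $(x-\bar x)/\mu$, clipped to $[-2\epsilon/\mu,2\epsilon/\mu]$.

If $\eta\mu\ge4\epsilon$, choose $\bar x=2\epsilon$. The gap is $2\epsilon^2/\mu\le\Delta$, and $x_t$ alternates between $0$ and $\eta\mu$ with gradient norm $2\epsilon$. So the guarantee requires $\eta\mu<4\epsilon$.

Now choose $\bar x=\Delta\mu/(2\epsilon)$, for which the gap is at most $\Delta$. The gradient norm stays at $2\epsilon$ until $x_t>\bar x-2\epsilon$. For small $\epsilon$ this forces $N\ge\Delta\mu/(16\epsilon^2)$. Multiplying the bounds on $B$ and $N$ completes the proof. ∎
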